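# When Consensus Is Evidence: A Sharp Threshold for One-Label Certification under Shared Errors of Bounded Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluators that share errors can agree and still be wrong. An audit that assumes nothing about them needs at least about $\log(1/\delta)/\alpha$ verified labels to certify risk below $\alpha$ at level $\delta$. We study shared errors that are arbitrary in number and form but bounded in *reach*: given the fact, each successive piece of noise changes the expected votes of at most a share $\theta$ of the panel, selected before that noise is drawn.

Our main result is a gap inequality. The probability that the vote share ends beyond a window of width $g>\theta$, on the side opposite its mean, is at most an explicit constant times the probability that it ends inside the window. The constant is independent of the numbers of evaluators and error sources. No such constant exists for $g\le\theta$, and we find the logarithmic asymptotics of the best one for $\theta\ll g\ll\sqrt\theta$ and for $g\gg\sqrt\theta$.

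Under bounded reach, unlabeled reports and one verified label therefore certify low risk whenever split votes are rare and both verdicts are common. We also determine the exact label cost for a growing panel of conditionally independent evaluators with mean advantage $d$. Here validity is required within a vanishing, but not exponentially small, distance of the bounded-reach class. The cost is $1$ if $d>\theta$ and $\lceil\log\delta/\log(1-\alpha)\rceil$ if $0<d<\theta$.

## 1 Introduction

Knight & Leveson (1986) had 27 versions of one program written independently and ran them on a million inputs. The versions failed together far more often than independence predicted. Panels of language-model judges show the same pattern: Kohli (2026) reports that nine judges supply about two effective votes. A designer cannot make judges independent, but can limit how many of them use the same base model, retrieval index, or prompt. Is such a limit enough to make their agreement count as evidence?

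Anonymous (2027) describes the situation without such a limit. Shared errors can reverse peer scores, interaction cannot beat the Bayes risk of the evaluators' private states, and unlabeled data cannot tell a fact from its negation. That paper then certifies a frozen policy with verified labels. Its lower bound on their expected number is never below $\log\delta/\log(1-\alpha)$, however well the evaluators agree.

**Research question.** *If no error source reaches more than a share $\theta$ of a panel, how much agreement establishes that its verdict is correct, and how many verified labels are still needed?*

A single source moves the vote share by at most $\theta$. Many overlapping sources can move it by order $\sqrt\theta$, which is the scale at which variance and concentration bounds operate. We show that the threshold is nevertheless exactly $\theta$.

Our contributions are:

1. **A sharp gap inequality.** Under reach $\theta$, votes beyond a window of width $g$, on the side opposite the mean, are controlled by votes inside it exactly when $g>\theta$. We give an explicit constant and the asymptotics of the optimal one (Theorems 1 and 2).
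2. **Certification with one label.** The observable rate of split votes bounds the risk contributed by all errors of bounded reach. When panel-wide errors are excluded, one label completes a finite-sample certificate (Theorems 3 and 4).
3. **The exact label price.** For large conditionally independent panels, and with a small tolerance in the reach assumption, consensus replaces all labels but one if the mean advantage exceeds $\theta$. It replaces none if the advantage is below $\theta$ (Theorem 5). Pairwise scores cannot attain this threshold (Proposition 1).

## 2 Related Work

**Accuracy without labels.** Conditional independence allows error rates to be estimated without labels (Dawid & Skene, 1979; Steinhardt & Liang, 2016) and lets disagreement bound error (Dasgupta et al., 2001). Extensions specify a dependence model, such as latent groups (Jaffe et al., 2016) or Ising interactions (Balasubramanian et al., 2026). Zhou & Lin (2026) estimate false consensus from a probe of corrupted claims. Our model has no parametric form, and every pair of evaluators may share an error source.

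**Bounded sharing and common causes.** The closest inequalities concern functions of independent sources, each read by a bounded share of the functions. Finner (1992) and Gavinsky et al. (2015) give product and tail bounds. Steudel & Ay (2015) infer common ancestors from mutual information, and Kela et al. (2017) use covariances. These quantities are quadratic in a small gap $g$, so their direct application needs $g$ of order $\sqrt\theta$. Centeno et al. (2026) witness a cause common to all parties, with a noise tolerance that vanishes as the number of parties grows. Kane et al. (2024) prove continuity of output weights when each output reads boundedly many inputs. Theorem 1 holds for every $g>\theta$, places no limit on the number of sources an evaluator reads, and allows adaptive exposure.

Our proof follows the special-function method of Burkholder (1984) and the use of separately convex functions by Aumann & Hart (1986). The cosine is the classical eigenfunction for exit from an interval. What is new is the potential (3), which couples the window to the individual evaluators.

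**Audits with verified labels.** Dorner et al. (2025) limit the savings available from a judge with unrestricted bias. Hsu & Shekhar (2026) and Anonymous (2027) design sequential audits that remain valid under arbitrary errors. We take the truth-swap argument and the shared-flip channel from the latter paper.

## 3 Problem Setup: Facts, Vote Shares, and Reach

A task has a fact $Y\in\{-1,+1\}$. Evaluator $i\in[n]$ has a state $V_i$ in a standard Borel space and a weight $w_i>0$, with $\sum_iw_i=1$. A *policy* maps $V=(V_1,\dots,V_n)$ to $\{-1,+1\}$, and its risk is the probability that it differs from $Y$.

Fix scores $S_i=s_i(V_i)\in[0,1]$, such as binary votes. The *vote share* is $M=\sum_iw_iS_i$. A *window* is an interval $(a,b)$ with center $c$ and width $g=b-a$. The *verdict* $h$ is $+1$ if $M>c$ and $-1$ otherwise. A vote is *split* if $M\in(a,b)$. The split rate
$$v=\mathbb P(a<M<b)$$
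can be estimated without labels. Throughout, $0<\theta<1$ and $\mathrm{kl}$ is binary relative entropy.

**Definition 1 (Reach).** *A score vector $S$ has reach $\theta$ if it can be realized with a finite filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ and random sets $A_t\subseteq[n]$ such that:*

- *$\mathcal F_0$ is trivial and $S$ is $\mathcal F_T$-measurable;*
- *$A_t$ is $\mathcal F_{t-1}$-measurable and $\sum_{i\in A_t}w_i\le\theta$;*
- *the forecasts $F_t=\mathbb E[S\mid\mathcal F_t]$ satisfy $F_{t,i}=F_{t-1,i}$ for $i\notin A_t$.*

*A state vector has reach $\theta$ if every score vector derived from it does.*

The auditor needs to know only $\theta$ and the weights.

**Two examples.** Under *fixed provenance*, there are independent sources $\xi_1,\dots,\xi_T$, and $\xi_t$ is available to a fixed set $A_t$ of weight at most $\theta$. Each state is an arbitrary function of the sources available to it. Revealing the sources in order verifies Definition 1.

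Under *adaptive polling*, a moderator sees all earlier votes and then either stops or polls another committee of weight at most $\theta$. This has reach $\theta$ provided that each poll leaves the expected scores outside that committee unchanged.

**Assumption 1 (Bounded reach).** *There is a background variable $Z$, which determines $Y$, such that the conditional law of $V$ given $Z$ almost surely has reach $\theta$.*

The background holds everything that may influence the whole panel. Define the *systematic verdict* $h^\circ$ to be $+1$ if $\mathbb E[M\mid Z]>c$ and $-1$ otherwise.

**Assumption 2 (No panel-wide error).** *Assumption 1 holds, and either (i) $Z=Y$, or (ii) $h^\circ=\sigma Y$ almost surely for an unknown constant $\sigma\in\{-1,+1\}$.*

**Scope of the assumptions.** Case (i) assumes nothing about accuracy. Case (ii) allows arbitrary panel-wide effects, such as task difficulty, provided that the expected vote stays on a consistent side. Both cases are closed under the truth swap $Y\mapsto-Y$. For Theorems 3 and 4, one may take the states to be the scores themselves.

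## 4 Why Limited Sharing Cannot Fabricate Consensus

This section shows that noise of bounded reach cannot produce decisive votes in both directions without also producing split votes.

**Theorem 1 (Gap inequality).** *Let $S$ have reach $\theta$, let the window have width $g>\theta$, and put*
$$K=K(g,\theta)=\left[\sec\left(\frac\pi2\sqrt{\frac\theta g}\right)\right]^{1/(g-\theta)}.\tag{1}$$
*If $\mathbb EM\le c$, then*
$$\mathbb P(M>a)\le K\,\mathbb P(a<M<b).\tag{2}$$
*If $\mathbb EM\ge c$, the same bound holds for $\mathbb P(M<b)$.*

Equivalently, (2) says that $\mathbb P(M\ge b)\le(K-1)v$. For example, $K(0.5,0.1)<2$. Suppose that the reach is one tenth and the average vote is at least as likely to be right as wrong. Then wrong 75% supermajorities are no more frequent than votes in which neither side reaches 75%.

For a window centered at $1/2$, the condition $g>\theta$ asks for a quorum above $(1+\theta)/2$. This is the intersection condition that protects against a single faulty coalition of weight $\theta$ (Malkhi & Reiter, 1998). Theorem 1 shows that the same quorum controls any number of overlapping random coalitions.

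The proof shows that
$$\Psi(x)=\left[\frac{\cos^{\,g}\!\big(\pi(m(x)-c)/g\big)}{\prod_i\cos^{\,w_i}\!\big(\pi\sqrt{\theta/g}\,(x_i-\tfrac12)\big)}\right]^{1/(g-\theta)},\qquad m(x)=\sum_iw_ix_i,\tag{3}$$
extended by zero when $m(x)\notin(a,b)$, is a submartingale along the forecasts. The numerator falls as the panel moves toward a decisive vote. The denominator records the uncertainty that individual evaluators use up in moving it.

To state optimality, take $c=1/2$ and $0<g\le1$. Let $C^\star(g,\theta)$ be the least $C$ such that $\mathbb P(M\ge b)\le Cv$ for all weighted panels of reach $\theta$ with $\mathbb EM\le1/2$. Set $C^\star=\infty$ if there is no such $C$.

**Theorem 2 (Sharp threshold and optimal constants).**

*(a) $C^\star(g,\theta)<\infty$ if and only if $g>\theta$. The failure for $g\le\theta$ occurs already under fixed provenance.*

*(b) If $\theta/g\to0$ and $\theta/g^2\to\infty$, then $\log C^\star\sim\pi^2\theta/(8g^2)$.*

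*(c) If $g^2/\theta\to\infty$, then $\log C^\star\sim-\mathrm{kl}\big(\tfrac{1+g}2,\tfrac12\big)/\theta$.*

*(d) $C^\star(1,\theta)\le1/(2^{1/\theta}-2)$, with equality when $1/\theta$ is an integer.*

The explicit constant (1) attains the exponent in (b). The matching example polls independent coins until one side has a sufficient lead. Optional stopping can thus make split votes exponentially rare, but it cannot remove them.

**Proposition 1 (Limit of pairwise scores).** *Let $1/\theta$ be an integer dividing $n$, with uniform weights. Suppose that $Y$ is balanced and that, given $Y$, the votes are independently correct with probability $(1+d)/2$. If*
$$0<d^2\le\frac{\theta n-1}{n-1},$$
*then some panel of reach $\theta$ that is independent of $Y$ has the same pairwise vote laws.*

For large $n$ and $d<\sqrt\theta$, no score computed from pairwise laws can therefore exclude an uninformative panel. This covers agreement, determinant mutual information, and pairwise Shannon information. Theorem 1 excludes such a panel as soon as $d>\theta$.

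## 5 QUORUM: Certification from Split Votes and One Verified Label

Applying Theorem 1 conditionally on the background turns it into a statement about risk.

**Theorem 3 (Observable risk bound).** *Under Assumption 1, with $g>\theta$,*
$$|\mathrm{Risk}(h)-\mathrm{Risk}(h^\circ)|\le\mathbb P(h\ne h^\circ)\le Kv,\tag{4}$$
$$\mathbb P(h\ne h^\circ)\le K\,\mathbb P(h\ne h^\circ,\ |M-c|<g).\tag{5}$$

The term $\mathrm{Risk}(h^\circ)$ is the panel-wide error. In the shared-flip channel of Anonymous (2027), it equals the flip probability. By (4), all errors of bounded reach together change the risk by at most $Kv$.

Inequality (5) is useful when split votes are not rare. If $h^\circ=Y$, an audit of the close votes alone bounds the error on all tasks.

**The procedure.** QUORUM freezes the scores, the weights, and a window of width $g>\theta$. It takes a level $\delta\in(0,1)$ and a risk target $0<\epsilon\le\delta$.

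1. Draw $N\ge(16K/\epsilon)\log(1/\delta)$ fresh i.i.d. unlabeled tasks.
2. Return no certificate unless the fraction of split votes is at most $\epsilon/(4K)$ and each verdict has frequency at least $2\epsilon$.
3. Verify one further independent task $(V^0,Y^0)$, set $\widehat\sigma=Y^0h(V^0)$, and certify the policy $\widehat\sigma h$.

**Theorem 4 (One-label certificate).** *Suppose that the law of $(Y,V)$ is within total variation $\eta$ of a law satisfying Assumption 2, where $(K+1)\eta\le\epsilon/2$. Then QUORUM certifies a policy of risk above $\epsilon$ with probability at most $\delta$.*

*If $v\le\epsilon/(8K)$ and each verdict has probability at least $4\epsilon$, it issues a certificate with probability at least $1-3e^{-N\epsilon/(24K)}$.*

When the certified policy has risk at most $\epsilon$, the risk of any other rule is within $\epsilon$ of its disagreement rate with that policy. Individual evaluators and debate protocols can then be assessed without further labels.

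## 6 The Label Price of Consensus

This section shows that no procedure improves the threshold $\theta$, even with access to the evaluators' complete states.

In a *Condorcet panel*, $Y$ is balanced and the states are independent given $Y=y$, with arbitrary laws $P_{i,y}$. The weights are uniform. Define the advantages
$$d_i=\mathrm{TV}(P_{i,+},P_{i,-}),\qquad \bar d_n=\frac1n\sum_{i\le n}d_i.$$
The best accuracy available to evaluator $i$ alone is $(1+d_i)/2$.

The auditor may be designed for this panel, but cannot assume its independence. Let $\mathcal M_n$ contain all laws of $(Y,V)$ within total variation $\eta_n$ of a law satisfying Assumption 2(i).

An *$m$-label auditor* sees the states of infinitely many i.i.d. tasks and adaptively selects at most $m$ of them for verification. It returns a certified policy or no certificate. It is *valid* if, under every law in $\mathcal M_n$, it certifies a policy of risk at least $\alpha$ with probability at most $\delta$. Let $m^\star$ be the least $m$ for which valid $m$-label auditors certify with probability tending to one on the Condorcet panel as $n\to\infty$.

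**Theorem 5 (Exact label cost).** *Fix $\alpha,\delta\in(0,1/2)$. Suppose that $\bar d_n\to d$, $\eta_n\to0$, and $n^{-1}\log\eta_n\to0$. Then*
$$m^\star=\begin{cases}1,&d>\theta,\\[4pt]\left\lceil\dfrac{\log\delta}{\log(1-\alpha)}\right\rceil,&0<d<\theta.\end{cases}\tag{6}$$

The second value is the cost of an assumption-free audit that certifies after seeing no errors. At $\alpha=0.001$ and $\delta=0.05$, the two costs are 1 and 2,995.

In both regimes the panel's actual risk tends to zero. The threshold separates panels whose accuracy can be established from their agreement from panels whose accuracy cannot. The lower bound covers every peer-only protocol, because the auditor could simulate such a protocol from the states.

## 7 Discussion and Limitations

**Reach must be justified externally.** An error that flips the whole panel leaves no trace in unlabeled reports. Assumption 2 excludes it, and may fail for judges trained on the same corpus. Under Assumption 1 alone, (4) isolates the panel-wide error but does not bound it.

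**Reach measures influence.** It cannot be replaced by the frequency with which a source is consulted. Benjamini et al. (2005) construct balanced functions that can be evaluated adaptively while each input is rarely read. Evaluators computing such a function of shared noise would agree on a coin flip. Likewise, scores should be recorded before any panel-wide debate.

**Open cases.** We do not determine $m^\star$ at $d=\theta$. The lower bounds in Theorem 2(b) and Theorem 5 use adaptive exposure, and the latter also uses the tolerance $\eta_n$. Fixed provenance may admit a smaller constant and a lower label threshold. We report no experiments.

## 8 Conclusion

When shared errors have reach $\theta$, a nearly empty window of width greater than $\theta$ cannot be the product of those errors if both sides of it are well populated. If the fact is the only panel-wide influence, such a window identifies the fact up to sign, and one label supplies the sign. For large Condorcet panels, under the tolerance of Theorem 5, an advantage below $\theta$ saves no labels.

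## References

Anonymous. Consensus need not be evidence: Information limits and adaptive auditing for multi-LLM evaluation. Under review at ICLR, 2027.

R. J. Aumann and S. Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54, 1986.

K. Balasubramanian, A. Podkopaev, and S. P. Kasiviswanathan. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336, 2026.

I. Benjamini, O. Schramm, and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

D. Centeno, A. Coquet, M. Ciudad Alañón, L. Tendick, M.-O. Renou, and E. Wolfe. A missing causal principle: Coordination. arXiv:2605.03132, 2026.

S. Dasgupta, M. L. Littman, and D. McAllester. PAC generalization bounds for co-training. *NeurIPS*, 2001.

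A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28, 1979.

F. E. Dorner, V. Y. Nastl, and M. Hardt. Limits to scalable evaluation at the frontier: LLM as judge won't beat twice the data. *ICLR*, 2025.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47, 2015.

C.-Y. Hsu and S. Shekhar. Efficient sequential evaluation of large language models. arXiv:2607.17409, 2026.

A. Jaffe, E. Fetaya, B. Nadler, T. Jiang, and Y. Kluger. Unsupervised ensemble learning with dependent classifiers. *AISTATS*, 2016.

D. M. Kane, A. Ostuni, and K. Wu. Locally sampleable uniform symmetric distributions. arXiv:2411.08183, 2024.

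A. Kela, K. von Prillwitz, J. Åberg, R. Chaves, and D. Gross. Semidefinite tests for latent causal structures. arXiv:1701.00652, 2017.

J. C. Knight and N. G. Leveson. An experimental evaluation of the assumption of independence in multiversion programming. *IEEE Transactions on Software Engineering*, 12, 1986.

G. Kohli. Nine judges, two effective votes: Correlated errors undermine LLM evaluation panels. arXiv:2605.29800, 2026.

D. Malkhi and M. Reiter. Byzantine quorum systems. *Distributed Computing*, 11, 1998.

J. Steinhardt and P. Liang. Unsupervised risk estimation using only conditional independence structure. *NeurIPS*, 2016.

B. Steudel and N. Ay. Information-theoretic inference of common ancestors. *Entropy*, 17, 2015.

T. Zhou and R. Lin. JuryProbe: An empirical consensus-risk diagnostic for routing reference-free factuality judge panels to grounded verification. arXiv:2608.20607, 2026.

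## A Proofs of the Gap Inequalities

### A.1 A potential criterion

A *$\theta$-segment* is a segment in $[0,1]^n$ whose endpoints differ only on a set of coordinates of weight at most $\theta$. Call a function *$\theta$-convex* if it is continuous on the cube and convex on every $\theta$-segment.

**Lemma 1 (Potential criterion).** *Let $C\ge0$, and let $G$ be $\theta$-convex with*
$$G>0\text{ on }\{m=c\},\quad G\le0\text{ on }\{m\le a\},\quad G\le C\text{ on }\{a<m<b\},\quad G\le-1\text{ on }\{m\ge b\}.$$
*Then every $S$ of reach $\theta$ with $\mathbb EM\le c$ satisfies $\mathbb P(M\ge b)\le Cv$.*

*Proof.* **Step 1. Truncate on one side.** Put $\Lambda=G$ on $\{m\ge c\}$ and $\Lambda=\max\{G,0\}$ on $\{m<c\}$. Since $G$ is continuous and positive on $\{m=c\}$, we have $\Lambda=G$ in a neighborhood of that set. Thus $\Lambda$ agrees near every point with one of the $\theta$-convex functions $G$ and $\max\{G,0\}$. Convexity on a segment is a local property, so $\Lambda$ is $\theta$-convex.

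**Step 2. Follow the forecasts.** Given $\mathcal F_{t-1}$, the vector $F_t$ has mean $F_{t-1}$ and lies in the convex set
$$\{x\in[0,1]^n:x_i=F_{t-1,i}\text{ for all }i\notin A_t\}.$$
This set is determined by $\mathcal F_{t-1}$, and $\Lambda$ is convex on it. Conditional Jensen gives $\mathbb E\Lambda(F_t)\ge\mathbb E\Lambda(F_{t-1})$. Since $m(F_0)=\mathbb EM\le c$ and $F_T=S$,
$$0\le\Lambda(F_0)\le\mathbb E\Lambda(S)\le Cv-\mathbb P(M\ge b).\qquad\square$$

### A.2 Proof of Theorem 1

Write
$$\lambda=\frac1{g-\theta},\qquad\omega=\frac\pi g,\qquad\kappa=\pi\sqrt{\frac\theta g}<\pi.$$
These satisfy $\kappa^2/\theta=g\omega^2$. Inside the window, the potential (3) is
$$\Psi(x)=\cos^{\lambda g}\big(\omega(m(x)-c)\big)\prod_i\cos^{-\lambda w_i}\big(\kappa(x_i-\tfrac12)\big).$$

**Step 1. Bound the potential.** Each cosine in the product lies in $[\cos(\kappa/2),1]$, and $\cos(\kappa/2)>0$. Hence $0\le\Psi\le K$ everywhere, and $\Psi\ge1$ on $\{m=c\}$. Because $\lambda g>1$, the extension by zero is continuously differentiable on the cube.

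**Step 2. Differentiate along a $\theta$-segment.** Let the segment have direction $\zeta$, supported on a set of weight at most $\theta$. At a point with $m(x)\in(a,b)$, put
$$\dot m=\sum_iw_i\zeta_i,\qquad p=\omega\dot m\tan\big(\omega(m(x)-c)\big),$$
$$q_i=\kappa\zeta_i\tan\big(\kappa(x_i-\tfrac12)\big),\qquad q=\frac1\theta\sum_iw_iq_i.$$
The derivatives along the segment are
$$(\log\Psi)'=\lambda(\theta q-gp),$$
$$(\log\Psi)''=\lambda\Big[\sum_iw_i(\kappa^2\zeta_i^2+q_i^2)-g(\omega^2\dot m^2+p^2)\Big].$$
Cauchy–Schwarz on the support of $\zeta$ gives
$$\sum_iw_i\zeta_i^2\ge\frac{\dot m^2}\theta,\qquad\sum_iw_iq_i^2\ge\theta q^2.$$
The terms in $\dot m^2$ cancel because $\kappa^2/\theta=g\omega^2$. Therefore $(\log\Psi)''\ge\lambda(\theta q^2-gp^2)$.

**Step 3. Complete the square.** Using $1/\lambda=g-\theta$,
$$\frac{\Psi''}{\Psi}=\big((\log\Psi)'\big)^2+(\log\Psi)''\ge\lambda^2\big[(\theta q-gp)^2+(g-\theta)(\theta q^2-gp^2)\big]=\lambda^2g\theta\,(p-q)^2\ge0.$$
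On the segment, the points with $m\in(a,b)$ form an interval. The function $\Psi$ is convex on that interval, zero outside it, and continuously differentiable. Its derivative is therefore nondecreasing on the whole segment, so $\Psi$ is $\theta$-convex.

**Step 4. Apply the criterion.** For $\gamma>0$, the function $G=(1+\gamma)\Psi-1$ satisfies Lemma 1 with $C=(1+\gamma)K-1$. Letting $\gamma\downarrow0$ gives $\mathbb P(M\ge b)\le(K-1)v$, which is (2). For $\mathbb EM\ge c$, apply this to the scores $1-S_i$ and the window $(1-b,1-a)$. $\square$

### A.3 Proof of Theorem 2

Here $a=(1-g)/2$ and $b=(1+g)/2$.

**Step 1. Locate the threshold.** Theorem 1 gives $C^\star\le K-1$ for $g>\theta$. For $g\le\theta$, take three evaluators with weights $\theta$, $(1-\theta)/2$, and $(1-\theta)/2$. Let their scores be a fair bit, $0$, and $1$. Then $M=(1\pm\theta)/2$ with equal probabilities, so $v=0$ and $\mathbb P(M\ge b)=1/2$. This proves (a).

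**Step 2. Treat narrow windows.** When $\theta/g\to0$, the expansion $\log\sec x\sim x^2/2$ gives $\log K\sim\pi^2\theta/(8g^2)$. This is the upper bound in (b).

For the lower bound, take $k=\lceil1/\theta\rceil$ evaluators of equal weight and put $\ell=\lceil gk\rceil$. Let $W_t$ be a simple symmetric random walk from zero, and let $\tau$ be the first time that $|W_t|=\ell$. Evaluator $t$ scores $(1+W_t-W_{t-1})/2$ if $t\le\tau$, and $1/2$ otherwise. Its forecast equals $1/2$ before step $t$ and is constant from step $t$ on. Hence the panel has reach $\theta$, and
$$M=\frac12+\frac{W_{\tau\wedge k}}{2k},\qquad v=\mathbb P(\tau>k),\qquad\mathbb P(M\ge b)=\frac{1-v}2.$$

Fix $\gamma\in(0,1)$ and put $\phi=\gamma\pi/(2\ell)$. The process $\cos(\phi W_{t\wedge\tau})/(\cos\phi)^{t\wedge\tau}$ is a positive martingale starting at one. Evaluating it at time $k$ and using $\cos\phi\le e^{-\phi^2/2}$ gives
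$$v\le\sec(\gamma\pi/2)\exp\left(-\frac{\gamma^2\pi^2k}{8\ell^2}\right).$$
In the regime of (b), $k\theta\to1$ and $gk\to\infty$, so $k/\ell^2\sim\theta/g^2\to\infty$. Since $C^\star\ge(1-v)/(2v)$, taking the limit and then letting $\gamma\uparrow1$ proves (b).

**Step 3. Bound wide windows from above.** This step uses a product of the kind in Finner's inequality. Put $\rho=\exp\{-\mathrm{kl}(b,1/2)/\theta\}$, suppose that $\rho<1/2$, and define
$$\Phi(x)=\rho\prod_i\big(2bx_i+2a(1-x_i)\big)^{w_i/\theta}.$$
On a $\theta$-segment, the nonconstant factors are nonnegative affine functions whose exponents sum to at most one. Hence $\Phi$ is concave there. The weighted arithmetic–geometric mean inequality, with $0^0=1$, gives
$$\rho\big[(2b)^{m}(2a)^{1-m}\big]^{1/\theta}\le\Phi(x)\le\rho\big[2bm+2a(1-m)\big]^{1/\theta},\qquad m=m(x).$$
Thus $\Phi\ge1$ on $\{m\ge b\}$ and $\Phi\le\rho$ on $\{m=1/2\}$. For every $C>\rho/(1-2\rho)$, the function
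$$G(x)=C-(C+1)\Phi(x)-C\,\Phi(\mathbf 1-x)$$
satisfies Lemma 1. Therefore
$$C^\star\le\frac\rho{1-2\rho}.\tag{7}$$
Since $\mathrm{kl}(b,1/2)\ge g^2/2$, we have $\rho\to0$ in the regime of (c), and (7) gives its upper bound. At $g=1$ we have $\rho=2^{-1/\theta}<1/2$, which gives the bound in (d).

**Step 4. Match the wide-window bound.** Take $k=\lceil1/\theta\rceil$ independent fair bits with equal weights. At $g=1$, the ratio $\mathbb P(M\ge b)/v$ equals $1/(2^k-2)$. This completes (d).

For (c), this panel gives $C^\star\ge\mathbb P(M\ge b)$. Fix $\gamma>0$ and put $b'=\min\{1,b+\gamma g\}$. For bits of bias $b'$, the event $\{M\ge b\}$ has probability tending to one, by Chebyshev's inequality and $kg^2\to\infty$. Data processing for relative entropy then yields
$$k\,\mathrm{kl}(b',\tfrac12)\ge(1-o(1))\log\frac1{\mathbb P(M\ge b)}-\log2.$$
The function $x\mapsto\mathrm{kl}(\frac{1+x}2,\frac12)/x^2$ extends to a positive continuous function on $[0,1]$. Hence $\mathrm{kl}(b',\frac12)/\mathrm{kl}(b,\frac12)\to1$ as $\gamma\downarrow0$, uniformly in $g$. Together with $k\theta\to1$, this proves (c). $\square$

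### A.4 Proof of Proposition 1

Partition the evaluators uniformly at random into $1/\theta$ equal groups, and give each group an independent fair sign. Each evaluator votes its group's sign times an independent private sign of mean $d\sqrt{(n-1)/(\theta n-1)}$.

Revealing the partition changes no forecast, because every vote remains fair. Each group sign then moves one group, and each private sign moves one evaluator. The panel therefore has reach $\theta$.

Two evaluators share a group with probability $(\theta n-1)/(n-1)$, so their votes have correlation $d^2$. The votes in the original panel are also fair with correlation $d^2$. The joint law of two fair signs is determined by their correlation. $\square$

## B Proofs for Certification

### B.1 Proof of Theorem 3

Condition on $Z$, and write $\mathbb P_Z$ for the conditional law. If $h^\circ=-1$, then $\mathbb E[M\mid Z]\le c$ and $\{h\ne h^\circ\}\subseteq\{M>a\}$. If $h^\circ=+1$, then $\mathbb E[M\mid Z]>c$ and $\{h\ne h^\circ\}\subseteq\{M<b\}$. In both cases Theorem 1 gives $\mathbb P_Z(h\ne h^\circ)\le K\,\mathbb P_Z(a<M<b)$. Averaging proves the second inequality in (4). The first holds because the two error indicators agree whenever $h=h^\circ$.

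For (5), use a window lying entirely on the wrong side. If $h^\circ=-1$, Theorem 1 for $(c,c+g)$ gives
$$\mathbb P_Z(M>c)\le K\,\mathbb P_Z(c<M<c+g).$$
If $h^\circ=+1$, apply it to $(c-g,c)$ and add the atom at $c$, using $K\ge1$:
$$\mathbb P_Z(M\le c)\le K\,\mathbb P_Z(c-g<M\le c).$$
Averaging proves (5). $\square$

### B.2 Proof of Theorem 4

We use two Chernoff bounds for a binomial variable $B$. If $\mathbb EB\ge\mu$, then $\mathbb P(B\le\mu/2)\le e^{-\mu/8}$. If $\mathbb EB\le\mu$, then $\mathbb P(B\ge2\mu)\le e^{-\mu/3}$.

**Step 1. Reject unsuitable laws.** If $v>\epsilon/(2K)$, the unlabeled test passes with probability at most $e^{-N\epsilon/(16K)}\le\delta$. If some verdict has probability at most $\epsilon$, it passes with probability at most $e^{-N\epsilon/3}\le\delta$. Validity holds in both cases.

**Step 2. Bound the risk up to sign.** Otherwise, $v\le\epsilon/(2K)$ and both verdicts have probability above $\epsilon$. Under the nearby law satisfying Assumption 2, $h^\circ=\varphi(Y)$ for some function $\varphi:\{-1,+1\}\to\{-1,+1\}$. Apply (4) under that law. Transferring the events $\{h\ne\varphi(Y)\}$ and $\{a<M<b\}$ to the actual law gives
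$$\mathbb P(h\ne\varphi(Y))\le K(v+\eta)+\eta\le\epsilon.$$
If $\varphi$ were constant, one verdict would have probability at most $\epsilon$. Hence $\varphi(Y)=\sigma Y$ for a sign $\sigma$, and $\mathrm{Risk}(\sigma h)\le\epsilon$.

**Step 3. Orient the verdict.** A false certificate now requires $\widehat\sigma\ne\sigma$. This means $h(V^0)\ne\sigma Y^0$, which has probability at most $\epsilon\le\delta$.

**Step 4. Bound the power.** Under the stated conditions, the split-vote test fails with probability at most $e^{-N\epsilon/(24K)}$. Each of the two frequency tests fails with probability at most $e^{-N\epsilon/2}$. A union bound completes the proof. $\square$

### B.3 Proof of Theorem 5

Let $P$ denote the Condorcet law. For $n\ge1/\theta$ it satisfies Assumption 2(i), as one sees by revealing the states one at a time.

**Step 1. Construct the auditors.** Choose sets $H_i$ with $P_{i,+}(H_i)-P_{i,-}(H_i)=d_i$, and use the scores $S_i=\mathbf 1\{V_i\in H_i\}$. The two conditional means of $M$ differ by $\bar d_n$. Let $c$ be their midpoint. Hoeffding's inequality gives $\mathrm{Risk}(h)\le e^{-n\bar d_n^2/2}\to0$.

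Suppose that $d>\theta$, and fix $g\in(\theta,d)$ and $0<\epsilon<\min\{\alpha,\delta,1/10\}$. For large $n$,
$$v\le e^{-n(\bar d_n-g)^2/2}\to0.$$
Both verdict probabilities tend to $1/2$, and eventually $(K+1)\eta_n\le\epsilon/2$. Theorem 4 with $N\to\infty$ gives $m^\star\le1$.

For any $d>0$, an auditor may instead verify $m=\lceil\log\delta/\log(1-\alpha)\rceil$ fresh tasks and certify $h$ if it makes no error. This is valid under every law because $(1-\alpha)^m\le\delta$. Under $P$ it certifies with probability tending to one.

**Step 2. Exclude zero labels.** This is the truth-swap argument of Anonymous (2027). The law $P$ and its image under $Y\mapsto-Y$ both lie in $\mathcal M_n$ and generate the same unlabeled data. Every policy has risk at least $1/2>\alpha$ under one of them. A valid zero-label auditor therefore certifies with probability at most $2\delta<1$. This proves the first case of (6).

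**Step 3. Construct an unsafe law.** Now let $0<d<\theta$. Draw $(U,V)$ from $P$, with $U$ in the role of the fact. Put $Y=UJ$, where $J$ is an independent sign with $\mathbb P(J=-1)=\alpha$. Call the law of $(Y,V)$ so obtained $Q$. It has the same unlabeled law as $P$, and every policy $f$ satisfies
$$\mathrm{Risk}_Q(f)=\alpha+(1-2\alpha)\,\mathrm{Risk}_P(f)\ge\alpha.$$

**Step 4. Show that $Q\in\mathcal M_n$.** Separate the common part of each pair of state laws:
$$P_{i,u}=(1-d_i)R_{i,0}+d_iR_{i,u},\qquad u\in\{-1,+1\}.$$
A component of weight zero may be chosen arbitrarily. For each $i$, draw a packet consisting of $B_i\sim\mathrm{Bernoulli}(d_i)$ and $X_{i,j}\sim R_{i,j}$ for $j\in\{-1,0,+1\}$. All these variables are independent of one another and of $(Y,U)$. The law $Q$ is generated by setting $V_i=X_{i,U}$ if $B_i=1$, and $V_i=X_{i,0}$ otherwise.

Let $U_1,\dots,U_n$ be further copies of $U$, conditionally independent of $U$ and of one another given $Y$, and independent of the packets. Define $\widetilde Q$ by the same construction, except that evaluator $i$ uses $U_i$ in place of $U$ whenever $\sum_jB_j>\theta n$. For large $n$, Hoeffding's inequality gives
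$$\mathrm{TV}(Q,\widetilde Q)\le e^{-2n(\theta-\bar d_n)^2}\le\eta_n.$$

To check reach under $\widetilde Q$, fix any scores, condition on $Y$, and reveal the variables in the following order.

1. Reveal the packets one at a time. Given all packets, the sign used by evaluator $i$ has the conditional law of $U$ in either case. Its expected score thus depends only on its own packet, so packet $i$ moves only forecast $i$.
2. Reveal $U$. If $\sum_jB_j\le\theta n$, this moves only the already known set $\{i:B_i=1\}$. Otherwise it moves no forecast.
3. Reveal $U_1,\dots,U_n$ one at a time. Each moves at most its own evaluator's forecast.

Hence $\widetilde Q$ satisfies Assumption 2(i), and $Q\in\mathcal M_n$ for large $n$.

**Step 5. Couple the audits.** Run a valid $m$-label auditor under $P$ and under $Q$, with the same internal randomness and the same sequence of pairs $(U,V)$. The run under $P$ is independent of the flips $J$. Conditional on that run, all tasks it verifies have $J=+1$ with probability at least $(1-\alpha)^m$. On this event the two runs coincide. Every certificate under $Q$ is false by Step 3, so
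$$\delta\ge Q(\text{certify})\ge(1-\alpha)^m\,P(\text{certify}).$$
If $P(\text{certify})\to1$, then $(1-\alpha)^m\le\delta$. Together with Step 1, this proves the second case of (6). $\square$
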